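# Continuity and Jump Theorems for Minimizers of Adversarial Surrogate Risks in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Niles-Weed showed that a single Borel function $\hat\eta$, an adversarial counterpart of the conditional class probability, yields a minimizer of every adversarial surrogate risk. We ask whether this function is as regular as the data. For every attack norm, it can be chosen so that its logit inherits Lipschitz and Hölder bounds from the log-densities, with no dependence on the dimension. It can be chosen continuous if the gradients of the log-densities grow at most like $\exp(\|x\|^\kappa)$ with $\kappa<1$, and this exponent is sharp. Without global control, the answer depends on the norm. For strictly convex norms, the worst-case values of $\hat\eta$ over $\epsilon$-balls are continuous, outside a set of surface measure zero, wherever the densities are positive and continuous within distance $2\epsilon$. For every other norm, including $\ell_\infty$, there are smooth positive densities for which every minimizer of the adversarial logistic risk is a step function.

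## 1. Introduction

Adversarial training fits a continuous model, usually a neural network, by minimizing the worst value of a surrogate loss over a ball around each data point. The population target of this procedure was identified by Frank and Niles-Weed (2024). They constructed one function $\hat\eta$ from which a minimizer for any loss is obtained by a monotone change of scale, just as standard minimizers are obtained from the conditional probability $\eta$.

There is a basic difference between the two functions. If the classes have densities $p_0,p_1$, then $\eta=p_1/(p_0+p_1)$ is smooth wherever the densities are smooth and positive. The function $\hat\eta$ comes from a limiting argument and is only known to be Borel. This leads to our question:

> *Is $\hat\eta$ as regular as the data, or can the adversary force the optimal predictor to jump?*

The answer determines whether a continuous model can attain the optimum, and whether a Lipschitz constraint can be imposed during adversarial training at no cost.

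Global regularity is inherited under every norm (Theorems 3 and 5). For instance, if data of diameter $D$ are augmented with Gaussian noise of variance $\sigma^2$, the adversarial logistic risk has an exact minimizer with gradient bounded by $(D+2\epsilon)/\sigma^2$. The inheritance stops at Lipschitz continuity: already for two Gaussians, the minimizer can fail to be differentiable.

Local regularity separates the two most common threat models. Under $\ell_\infty$ attacks, the two densities can be *identical and analytic* on an arbitrarily large ball while every optimal predictor jumps from 1% to 99% confidence across a hyperplane through its center. Such a jump can even occur for densities that are smooth and positive everywhere (Theorem 6). Under $\ell_2$ attacks this is impossible. Up to a null set, jumps in the worst-case predictions stay within $2\epsilon$ of the irregularities of the data and are no taller than the jumps of the data (Theorem 7). The property that separates the two cases is exactly strict convexity of the norm (Corollary 8).

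## 2. Related Works

Existence of minimizers of the adversarial classification risk is due to Awasthi et al. (2021), Pydi and Jog (2021), and Bungert et al. (2023). Regularity results for that problem concern one decision boundary at a time. Bungert et al. (2023) construct a minimizer with $C^{1,1/3}$ boundary for Euclidean attacks, García Trillos and Murray (2022) and Frank (2024) derive first-order conditions, and Morris et al. (2026) bound the distance to the Bayes classifier. Continuity of $\hat\eta$ is a different matter, as it asks whether the boundaries of *different* level sets can touch.

For surrogate risks, Li and Telgarsky (2023) show that continuous functions approach the optimal value. García Trillos and García Trillos (2025) obtain Lipschitz classifiers when the adversary pays a cost proportional to distance. That regularity comes from the cost and is unavailable under a hard $\epsilon$-ball constraint. We know of no earlier general criterion for a continuous minimizer under this constraint. The loss-independent attack behind $\hat\eta$ is a relative of the least favorable pairs of Huber and Strassen (1973).

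The closest results in spirit concern total variation denoising. Caselles et al. (2007, 2011) prove that it creates no new jumps and preserves moduli of continuity; see also Mercier (2016) and Chambolle and Łasica (2023). Crystalline anisotropies can produce new jumps from discontinuous data (Łasica et al., 2017). Those functionals are local, while ours couples points at distance $2\epsilon$, and we assume no smoothness of the norm.

Our comparison lemma adapts an exchange argument familiar in optimal transport (McCann, 1995). Related comparison principles appear in Jacobs et al. (2020) and Léger and Sylvestre (2025). Comparing a solution with its translates is a classical device, and Caillet and Santambrogio (2024) prove an analog of Theorem 3 for Wasserstein proximal steps of the entropy.

## 3. Background and Notation

### 3.1 Adversarial Surrogate Risks

The two classes are described by finite Borel measures $\mathbb P_0,\mathbb P_1$ on $\mathbb R^d$. Where they have positive densities $p_i$, we write $\ell_i=\log p_i$. Fix a norm $\|\cdot\|$ and $\epsilon>0$. Open and closed balls are denoted $B_r(x)$ and $\overline B_r(x)$, and $A^r=A+\overline B_r(0)$. The norm is *strictly convex* if its unit sphere contains no segment. Put
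$$S_\epsilon(g)(x)=\sup_{\|z-x\|\le\epsilon}g(z),\qquad I_\epsilon(g)(x)=\inf_{\|z-x\|\le\epsilon}g(z).$$
For Borel $g$ these functions are universally measurable, since $\{S_\epsilon(g)>c\}$ and $\{I_\epsilon(g)<c\}$ are analytic sets.

A *loss* is a non-negative, non-increasing, lower semi-continuous function $\phi$ that tends to $0$ at $+\infty$. The adversarial surrogate risk of a Borel function $f:\mathbb R^d\to[-\infty,\infty]$ is
$$R^\epsilon_\phi(f)=\int S_\epsilon(\phi(f))\,d\mathbb P_1+\int S_\epsilon(\phi(-f))\,d\mathbb P_0 .$$
Let $\alpha_\phi(t)$ be the smallest minimizer of $t\phi(\alpha)+(1-t)\phi(-\alpha)$ over $\alpha\in[-\infty,\infty]$. For the logistic loss $\log(1+e^{-\alpha})$, it is the logit
$$\Lambda(t)=\log\frac t{1-t}.$$

### 3.2 Adversarial Posteriors

We use the following result.

**Theorem 1 (Frank and Niles-Weed, 2024, Theorem 9 and Lemmas 24–26).** *There are a Borel function $\hat\eta:\mathbb R^d\to[0,1]$, measures $\mathbb P_0^*,\mathbb P_1^*$, and couplings $\gamma_i$ of $\mathbb P_i$ and $\mathbb P_i^*$ concentrated on pairs at distance at most $\epsilon$, such that:*

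1. *$\hat\eta$ is a version of $d\mathbb P_1^*/d(\mathbb P_0^*+\mathbb P_1^*)$.*
2. *$I_\epsilon(\hat\eta)(y)=\hat\eta(z)$ for $\gamma_1$-a.e. $(y,z)$, and $S_\epsilon(\hat\eta)(x)=\hat\eta(z)$ for $\gamma_0$-a.e. $(x,z)$.*
3. *For every loss $\phi$, the function $\alpha_\phi$ is non-decreasing and $\alpha_\phi(\hat\eta)$ minimizes $R_\phi^\epsilon$.*

Here $\hat\eta$ has been extended by a constant to points farther than $\epsilon$ from the support of the data.

**Definition 2.** An *adversarial posterior* is a Borel function $g:\mathbb R^d\to[0,1]$ such that $\alpha_\phi(g)$ minimizes $R^\epsilon_\phi$ for every loss $\phi$.

Lemma 11 shows that the logits of adversarial posteriors are exactly the minimizers of the adversarial logistic risk. They need not be unique. However, the *envelopes* $I_\epsilon(g)$ and $S_\epsilon(g)$ are unique $\mathbb P_1$-a.e. and $\mathbb P_0$-a.e., respectively. These are the predictions received by a point of class 1 and a point of class 0 after the attack.

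### 3.3 Discontinuities

For a Lebesgue measurable function $w$, define
$$\overline w(x)=\lim_{r\to0}\operatorname*{ess\,sup}_{B_r(x)}w,\qquad \underline w(x)=\lim_{r\to0}\operatorname*{ess\,inf}_{B_r(x)}w .$$
The *discontinuity set* of $w$ is $\{\underline w<\overline w\}$. One has $\underline w\le w\le\overline w$ a.e., and $\overline w$ is continuous at every point outside this set. We write $|A|$ for Lebesgue measure and $\mathcal H^{d-1}$ for $(d-1)$-dimensional Hausdorff measure.

## 4. Main Results and Outline of the Paper

### 4.1 Summary of Main Results

Our first theorem transfers a modulus of continuity from the data to the logit. Only pairs of points that the adversary can confuse enter the bound.

**Theorem 3 (Modulus of Continuity).** *Suppose that $\mathbb P_0,\mathbb P_1$ have positive densities on $\mathbb R^d$, and let*
$$\omega(h)=\sup_{\|x-y\|\le2\epsilon}\Big(\big[\ell_1(y+h)-\ell_1(y)\big]-\big[\ell_0(x+h)-\ell_0(x)\big]\Big).$$
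*If $\omega(h)\to0$ as $h\to0$, there is a continuous adversarial posterior whose logit $f^*$ is finite and satisfies*
$$f^*(z+h)-f^*(z)\le\omega(h)\qquad\text{for all }z,h.\tag{1}$$

**Corollary 4.** *Under each of the following hypotheses, the adversarial logistic risk has a minimizer $f^*$ with the stated regularity.*

1. *If $\ell_0,\ell_1$ have moduli of continuity $\omega_0,\omega_1$, then $f^*$ has modulus $\omega_0+\omega_1$.*
2. *If the standard logit $\ell_1-\ell_0$ is $L$-Lipschitz and $\nabla\ell_0$ is $M$-Lipschitz into the dual norm, then $f^*$ is $(L+2\epsilon M)$-Lipschitz.*
3. *If $\mathbb P_i=\mu_i*N(0,\sigma^2I)$, where $\mu_0,\mu_1\ne0$ are supported in a common set of diameter $D$, then $f^*$ is Lipschitz and $\|\nabla f^*\|\le(D+2\epsilon)/\sigma^2$ a.e.*

Appendix B shows that equality can hold in (1), and that Gaussian data need not admit a differentiable minimizer.

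Theorem 3 does not cover Gaussians with different covariances. The next theorem covers all finite mixtures of nondegenerate Gaussians, and much rougher data as well.

**Theorem 5 (Continuity).** *Suppose that $\ell_0,\ell_1$ are Lipschitz on each ball $\overline B_R(0)$ with constant at most $C\exp(R^\kappa)$, where $0<\kappa<1$. Then there is a continuous adversarial posterior.*

Continuity is a local property, so one might expect the growth condition to be removable. In fact the theorem fails at $\kappa=1$.

**Theorem 6 (Step Minimizers).** *Suppose that the norm is not strictly convex, and let $\tau>0$. There are a nonzero linear functional $\nu$ and positive densities $p_0,p_1$ for which every minimizer of the adversarial logistic risk satisfies*
$$f^*(z)=\tau\operatorname{sign}\nu(z)\qquad\text{whenever }\nu(z)\neq0.\tag{2}$$
*The densities can be chosen to have either of the following properties.*

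1. *They are $C^\infty$ on $\mathbb R^d$. If $\tau$ is small enough, they also satisfy $\|\nabla\ell_i(x)\|\le Ce^{\|x\|}$.*
2. *They are bounded, and on a prescribed ball $B_R(0)$ they are equal and analytic.*

In the second case, $\eta\equiv1/2$ on the ball, and the jump is caused entirely by distant data. Our main positive result shows that strict convexity prevents this. For an open set $U$, let $U^{-2\epsilon}$ be the open set $\{x:\overline B_{2\epsilon}(x)\subset U\}$.

**Theorem 7 (Jumps).** *Suppose that on an open set $U$, the measures $\mathbb P_i$ have positive densities whose logarithms are locally bounded and satisfy $\overline{\ell_i}-\underline{\ell_i}\le\tau_i$ for constants $\tau_0,\tau_1$. Assume that either*

1. *the norm is strictly convex, or*
2. *$U=\mathbb R^d$ and the densities are bounded.*

*Then each envelope $w$ of each adversarial posterior satisfies*
$$\Lambda(\overline w)\le\Lambda(\underline w)+\tau_0+\tau_1\qquad\mathcal H^{d-1}\text{-a.e. on }U^{-2\epsilon}.\tag{3}$$

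In the first case, the data outside $U$ are arbitrary. Both the distance $2\epsilon$ and the height $\tau_0+\tau_1$ are optimal (Section 7.1). The second case shows that the smooth densities in Theorem 6 are necessarily unbounded.

Taking $\tau_0=\tau_1=0$ and combining Theorems 6 and 7 gives a characterization.

**Corollary 8.** *For a norm on $\mathbb R^d$, the following are equivalent.*

1. *The norm is strictly convex.*
2. *Whenever the densities are positive and continuous on an open set $U$, the discontinuity sets of the envelopes in $U^{-2\epsilon}$ are $\mathcal H^{d-1}$-null.*
3. *Whenever the densities are positive and $C^\infty$ on $\mathbb R^d$, the discontinuity sets of the envelopes are $\mathcal H^{d-1}$-null.*

### 4.2 Outline of Main Argument

We study the points at which an envelope crosses from below $s$ to above $t$ under a small translation $h$. The optimal attack matches crossing points of class 1 with crossing points of class 0, and the translated attack matches them back. When the densities change little under the translation, this round trip *increases* mass by a definite factor.

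Under the hypotheses of Theorem 3, this is an immediate contradiction. In general, a round trip moves a point by at most $4\epsilon$, so the crossing mass must grow exponentially with distance. That observation gives Theorem 5. In Theorem 6, the exponential growth actually occurs, along a flat direction of the unit sphere. For a strictly convex norm, we show that the round trip moves points by an arbitrarily small amount, apart from a mass of order $o(\|h\|)$. There is then no room for growth, and Theorem 7 follows.

### 4.3 Paper Outline

Section 5 proves the comparison lemma and characterizes adversarial posteriors. Section 6 proves Theorems 3 and 5, and Section 7 proves Theorems 6 and 7. Appendix A proves the geometric lemma in which strict convexity is used. Appendix B contains two Gaussian examples.

## 5. A Comparison Result for Adversarial Posteriors

It is convenient to eliminate the attacked point from Theorem 1 and couple the two classes directly. Below, $x$ denotes a point of class 0 and $y$ a point of class 1.

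**Definition 9.** A *certificate* for $(\mathbb P_0,\mathbb P_1)$ consists of Borel functions $a,b:\mathbb R^d\to[0,1]$ and a measure $\pi$ on pairs $(x,y)$ such that:

- **(C1)** $a(y)\le b(x)$ whenever $\|x-y\|\le2\epsilon$.
- **(C2)** $\|x-y\|\le2\epsilon$ and $a(y)=b(x)$ for $\pi$-a.e. $(x,y)$.
- **(C3)** The marginals of $\pi$ are $b\,\mathbb P_0$ and $(1-a)\,\mathbb P_1$.

**Lemma 10 (Comparison).** *Let $(a,b,\pi)$ and $(a',b',\pi')$ be certificates for $(\mathbb P_0,\mathbb P_1)$ and $(\mathbb P_0',\mathbb P_1')$. For $s,t\in(0,1)$, set*
$$D_1=\{a\le s,\ a'\ge t\},\qquad D_0=\{b\le s,\ b'\ge t\}.$$
*Call $(x,y)\in D_0\times D_1$ linked if $\|x-y\|\le2\epsilon$. Let $f_0,f_1\ge0$ be Borel.*

1. *If $f_1(y)\le f_0(x)$ on linked pairs, then $\int_{D_1}f_1\,d\mathbb P_1\le e^{\Lambda(s)}\int_{D_0}f_0\,d\mathbb P_0$.*
2. *If $f_0(x)\le f_1(y)$ on linked pairs, then $\int_{D_0}f_0\,d\mathbb P_0'\le e^{-\Lambda(t)}\int_{D_1}f_1\,d\mathbb P_1'$.*

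**Proof.** For $\pi$-a.e. pair with $y\in D_1$, we have $b(x)=a(y)\le s$ and $b'(x)\ge a'(y)\ge t$, so the pair is linked. By (C3),
$$(1-s)\int_{D_1}f_1\,d\mathbb P_1\le\int(\mathbf 1_{D_1}f_1)(y)\,d\pi\le\int(\mathbf 1_{D_0}f_0)(x)\,d\pi\le s\int_{D_0}f_0\,d\mathbb P_0 .$$
Similarly, for $\pi'$-a.e. pair with $x\in D_0$, we have $a'(y)=b'(x)\ge t$ and $a(y)\le b(x)\le s$. Integrating against $\pi'$ gives $t\int_{D_0}f_0\,d\mathbb P'_0\le(1-t)\int_{D_1}f_1\,d\mathbb P'_1$. ∎

**Lemma 11.** *Certificates exist. For any certificate $(a,b,\pi)$ and any Borel $g:\mathbb R^d\to[0,1]$, the following are equivalent.*

1. *$g$ is an adversarial posterior.*
2. *$\Lambda(g)$ minimizes the adversarial logistic risk.*
3. *$I_\epsilon(g)=a$ $\mathbb P_1$-a.e. and $S_\epsilon(g)=b$ $\mathbb P_0$-a.e.*
4. *$I_\epsilon(g)\ge a$ $\mathbb P_1$-a.e. and $S_\epsilon(g)\le b$ $\mathbb P_0$-a.e.*

**Proof.** Take the objects of Theorem 1. Choose Borel functions $a\le I_\epsilon(\hat\eta)$ and $b\ge S_\epsilon(\hat\eta)$ with equality $\mathbb P_1$-a.e. and $\mathbb P_0$-a.e., respectively. If $\|x-y\|\le2\epsilon$, then $a(y)\le\hat\eta(\frac{x+y}2)\le b(x)$, which is (C1).

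The measures $\hat\eta(z)\,d\gamma_0(x,z)$ and $(1-\hat\eta(z))\,d\gamma_1(y,z)$ have first marginals $b\,\mathbb P_0$ and $(1-a)\mathbb P_1$. Their second marginals agree, since $\hat\eta\,\mathbb P_0^*=(1-\hat\eta)\mathbb P_1^*$. Gluing them along $z$ and projecting onto $(x,y)$ gives a measure satisfying (C2) and (C3).

Next, consider two certificates for the same data. Lemma 10 with $f_0=f_1=1$ gives
$$\mathbb P_1(D_1)\le e^{\Lambda(s)}\mathbb P_0(D_0)\le e^{\Lambda(s)-\Lambda(t)}\mathbb P_1(D_1).$$
Both sets are therefore null when $s<t$. Taking rational $s,t$ and exchanging the certificates shows that $a$ and $b$ are unique a.e. It thus suffices to prove the equivalence for the certificate just constructed.

The implications $1\Rightarrow2$ and $3\Rightarrow4$ are immediate. For $2\Rightarrow3$, the adversarial logistic risk of $\Lambda(g)$ is
$$\begin{aligned}-\int\log I_\epsilon(g)\,d\mathbb P_1-\int\log(1-S_\epsilon(g))\,d\mathbb P_0&\ge-\int\log g\,d\mathbb P_1^*-\int\log(1-g)\,d\mathbb P_0^*\\&\ge-\int\log\hat\eta\,d\mathbb P_1^*-\int\log(1-\hat\eta)\,d\mathbb P_0^*.\end{aligned}$$
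By Theorem 1, the last expression is the minimal risk, which is finite. Equality in the second step forces $g=\hat\eta$ a.e. for $\mathbb P_0^*+\mathbb P_1^*$. Equality in the first then gives $I_\epsilon(g)(y)=g(z)=\hat\eta(z)=a(y)$ $\gamma_1$-a.e., and likewise $S_\epsilon(g)=b$ $\mathbb P_0$-a.e.

For $4\Rightarrow1$, the function $\phi\circ\alpha_\phi$ is non-increasing. Hence, for $\gamma_1$-a.e. $(y,z)$,
$$S_\epsilon(\phi(\alpha_\phi(g)))(y)\le\phi(\alpha_\phi(a(y)))=\phi(\alpha_\phi(\hat\eta(z)))\le S_\epsilon(\phi(\alpha_\phi(\hat\eta)))(y).$$
The same argument applies to class 0, so $R_\phi^\epsilon(\alpha_\phi(g))\le R_\phi^\epsilon(\alpha_\phi(\hat\eta))$. ∎

When the densities are positive on $\mathbb R^d$, Lemma 11 shows that every adversarial posterior satisfies
$$\operatorname*{ess\,sup}_{B_\epsilon(z)}a\le g(z)\le\operatorname*{ess\,inf}_{B_\epsilon(z)}b\qquad\text{for every }z.\tag{4}$$

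From now on, fix a certificate $(a,b,\pi)$. Its translate is a certificate for the measures $\mathbb P_i^h(A)=\mathbb P_i(A+h)$. We apply Lemma 10 to this pair of certificates, so that the relevant sets are
$$D_1^h=\{y:a(y)\le s,\ a(y+h)\ge t\},\qquad D_0^h=\{x:b(x)\le s,\ b(x+h)\ge t\}.$$

## 6. Existence of Continuous Minimizers

To construct a continuous posterior, it is enough to control one envelope.

**Lemma 12.** *Suppose that $\mathbb P_1$ has a density and that $a$ agrees Lebesgue-a.e. with a continuous function $\tilde a$. Then $g=S_\epsilon(\tilde a)$ is a continuous adversarial posterior.*

**Proof.** The function $g$ is continuous, and $I_\epsilon(g)\ge\tilde a$. By continuity and (C1),
$$S_\epsilon(g)(x)=\max_{\overline B_{2\epsilon}(x)}\tilde a=\operatorname*{ess\,sup}_{B_{2\epsilon}(x)}a\le b(x).$$
Now apply Lemma 11. ∎

**Proof of Theorem 3.** Fix $h$ with $\omega(h)<\infty$. Apply part 1 of Lemma 10 with
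$$f_1(y)=\frac{p_1(y+h)}{p_1(y)},\qquad f_0(x)=e^{\omega(h)}\frac{p_0(x+h)}{p_0(x)},$$
and then part 2 with $f_0=f_1=1$. The result is
$$\mathbb P_1^h(D_1^h)\le e^{\Lambda(s)+\omega(h)}\mathbb P_0^h(D_0^h)\le e^{\Lambda(s)+\omega(h)-\Lambda(t)}\mathbb P_1^h(D_1^h).$$
Thus $|D_1^h|=0$ whenever $\Lambda(t)>\Lambda(s)+\omega(h)$. Taking rational $s,t$ yields, in the extended reals,
$$\Lambda(a(y+h))\le\Lambda(a(y))+\omega(h)\qquad\text{for a.e. }y.\tag{5}$$
Since $\Lambda'\ge4$, applying (5) to $\pm h$ shows that $\|a(\cdot+h)-a\|_{L^\infty}\to0$ as $h\to0$. The mollifications of $a$ therefore converge uniformly to a continuous version $\tilde a$, which satisfies (5) everywhere.

The posterior $g=S_\epsilon(\tilde a)$ of Lemma 12 inherits this inequality. In particular, the sets $\{g=0\}$ and $\{g=1\}$ are both open and closed. They must be empty, because the constants $0$ and $1$ have infinite logistic risk. ∎

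**Proof of Corollary 4.** We bound $\omega$ in each case. The first is immediate. In the second, with $u=\ell_1-\ell_0$, the quantity inside the supremum equals
$$u(y+h)-u(y)+\int_0^1\langle\nabla\ell_0(y+\xi h)-\nabla\ell_0(x+\xi h),h\rangle\,d\xi\le(L+2\epsilon M)\|h\|.$$
In the third, $\nabla\ell_i(x)=(m_i(x)-x)/\sigma^2$, where $m_i(x)$ lies in the convex hull of the support of $\mu_i$. Hence $\|\nabla\ell_1(y)-\nabla\ell_0(x)\|\le(D+2\epsilon)/\sigma^2$ when $\|x-y\|\le2\epsilon$. Integrating gives $\omega(h)\le(D+2\epsilon)\|h\|_*/\sigma^2$, where $\|\cdot\|_*$ is the dual norm. Finally, $\omega(h)\ge-\omega(-h)$, so $\omega(h)\to0$ in all three cases. ∎

**Proof of Theorem 5.** Fix $R_0>1$ and put $\beta=(1/\kappa-1)/2>0$. For large $\lambda$, set
$$\delta=\lambda^{-\beta},\qquad R=(\lambda/2)^{1/\kappa},$$
and let $\|h\|\le e^{-\lambda}$. On $\overline B_{R-1}(0)$ we then have $|\ell_i(\cdot+h)-\ell_i|\le Ce^{-\lambda/2}\le\delta$. Constants below do not depend on $\lambda$ or $h$.

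Take $s=j\delta$ and $t=(j+1)\delta<1$ for an integer $j\ge1$, so that $\Lambda(t)-\Lambda(s)\ge4\delta$. Let $m(r)=\mathbb P_1(D_1^h\cap\overline B_r(0))$. If $r+4\epsilon\le R-1$, Lemma 10 applied to indicators of balls gives
$$\begin{aligned}m(r)&\le e^{\Lambda(s)+\delta}\,\mathbb P_0^h\big(D_0^h\cap\overline B_{r+2\epsilon}(0)\big)\\&\le e^{\Lambda(s)-\Lambda(t)+2\delta}\,m(r+4\epsilon)\le e^{-2\delta}m(r+4\epsilon).\end{aligned}$$
Starting at $r=R_0$, we can iterate at least $R/(8\epsilon)$ times. Therefore
$$m(R_0)\le\mathbb P_1(\mathbb R^d)\,e^{-\delta R/(4\epsilon)}=C\exp(-c\lambda^{1+\beta}).$$
If $a(y+h)-a(y)>2\delta$, then $y\in D_1^h$ for one of the at most $1/\delta$ choices of $j$. Since $p_1$ is bounded below on $\overline B_{R_0}(0)$, it follows that
$$\big|\{y\in\overline B_{R_0}(0):a(y+h)-a(y)>2\delta\}\big|\le C\lambda^\beta\exp(-c\lambda^{1+\beta}).\tag{6}$$

Let $A_\lambda(y)$ be the average of $a$ over the ball of radius $e^{-\lambda}/2$ around $y$. This is a continuous function of $y$. Suppose that $\|y\|\le R_0-1$. Integrating (6) over $h$ shows that the pairs $(z,z')$ in this ball with $|a(z)-a(z')|>2\delta$ have measure at most $C\lambda^\beta\exp(-c\lambda^{1+\beta})$. The volumes of the balls defining $A_\lambda$ and $A_{2\lambda}$ have product proportional to $e^{-3d\lambda}$. Hence, for large $\lambda$,
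$$|A_\lambda(y)-A_{2\lambda}(y)|\le2\delta+C\lambda^\beta\exp(3d\lambda-c\lambda^{1+\beta})\le3\lambda^{-\beta}.$$
These bounds are summable along $\lambda=2^k$, so $A_{2^k}$ converges locally uniformly. By the Lebesgue differentiation theorem, the limit is a continuous version of $a$. Lemma 12 completes the proof. ∎

## 7. Jumps and the Shape of the Unit Ball

### 7.1 Norms That Are Not Strictly Convex

A segment in the unit sphere lets the adversary move mass sideways without giving up any progress toward a hyperplane. We use opposite sideways moves on the two sides of the hyperplane.

**Proof of Theorem 6.** Choose $v$ and $e\ne0$ with $\|v\|=\|v\pm e\|=1$, and a functional $\nu$ of dual norm one with $\nu(v)=1$. Since $\nu(v\pm e)\le1$, we have $\nu(e)=0$. Use linear coordinates $x=(x_1,x_2,x')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which $x_1=\nu(x)$, $v=(1,0,0)$ and $e=(0,1,0)$.

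Given a positive integrable function $q$, define
$$\begin{aligned}p_0(x)&=q(x_1+\epsilon,x_2,x'),\\ p_1(y)&=e^{\pm\tau}q(y_1-\epsilon,\,y_2\mp2\epsilon,\,y'),\end{aligned}\tag{7}$$
with the upper signs when $y_1>\epsilon$ and the lower signs otherwise. Let $t_\pm=\Lambda^{-1}(\pm\tau)$. Put $a=t_+$ on $\{y_1>\epsilon\}$ and $b=t_+$ on $\{x_1>-\epsilon\}$, and let both equal $t_-$ elsewhere. Condition (C1) holds because $|x_1-y_1|\le\|x-y\|$.

Define $T(x)=x+2\epsilon(v\pm e)$, with the upper sign exactly when $x_1>-\epsilon$. This is a volume-preserving bijection satisfying
$$\|T(x)-x\|=2\epsilon,\qquad a(T(x))=b(x),\qquad(1-a(T(x)))\,p_1(T(x))=b(x)\,p_0(x).$$
Pushing $b\,\mathbb P_0$ forward by $x\mapsto(x,T(x))$ therefore completes a certificate. Equation (2) now follows from Lemma 11 and (4). Note also that the discontinuity set of the envelope $a$ is the hyperplane $\{y_1=\epsilon\}$.

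It remains to choose $q$. Let $\mu=\tau/(2\epsilon)$, so that $e^{\pm\tau}e^{\mu(y_2\mp2\epsilon)}=e^{\mu y_2}$.

For property 2, take any bounded, positive, integrable $q$ that equals $e^{\mu x_2}$ on $B_{R+3\epsilon}(0)$. Then $p_0=p_1=e^{\mu x_2}$ on $B_R(0)$.

For property 1, let $\chi\ge0$ be smooth, with $\chi(\xi)=0$ for $|\xi|\le1$ and $\chi(\xi)=|\xi|$ for $|\xi|\ge2$. Put $k(\xi)=1+e^{2\mu\xi}$ and
$$q(x)=\exp\big(\mu x_2-|x'|_2^2-\chi(x_1k(x_2))\big).$$
Integrating in $x_1$ gives a constant times $e^{\mu x_2-|x'|_2^2}/k(x_2)$, so $q$ is integrable. The function $\ell_0$ is smooth, and
$$\ell_1(y)=\mu y_2-|y'|_2^2-\chi\big((y_1-\epsilon)\,k(y_2\mp2\epsilon)\big).$$
The last term vanishes near every point of $\{y_1=\epsilon\}$, so $\ell_1$ is smooth too. Both gradients are bounded by $C(1+\|x\|)e^{2\mu|x_2|}$, which is at most $C'e^{\|x\|}$ when $\tau$ is small. ∎

The construction (7) also works for any norm if the sideways move is omitted. One can then choose $q$ so that $p_1$ is smooth, while $\ell_0$ jumps by $2\tau$ across $\{x_1=-\epsilon\}$. The function $\Lambda(a)$ jumps by the same amount across $\{y_1=\epsilon\}$. Thus neither the distance nor the height in Theorem 7 can be reduced.

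### 7.2 Strictly Convex Norms

The next lemma says that most points in a thin shell around a closed set can reach only one small part of that set. It is proved in Appendix A.

**Lemma 13.** *Let $E\subset\mathbb R^d$ be closed and nonempty, and let $r>0$. For $0<\delta\le r/10$, set*
$$T_\delta=\{x:r\le\operatorname{dist}(x,E)\le r+\delta\}.$$

1. *For all $R>0$, $|T_\delta\cap\overline B_R(0)|\le C(1+R)^d\delta$, where $C$ depends only on $r$ and the norm.*
2. *If the norm is strictly convex, then for all $R,\rho>0$ there are closed sets $T'_\delta$ with $|T'_\delta|=o(\delta)$ such that*
$$\operatorname{diam}\big(E\cap\overline B_{r+\delta}(x)\big)\le\rho\qquad\text{for all }x\in(T_\delta\cap\overline B_R(0))\setminus T'_\delta .$$

**Proof of Theorem 7.** By Lemma 11, the envelopes agree with $a$ and $b$ a.e. on $U$. Exchanging the labels replaces $(a,b)$ by $(1-b,1-a)$, so it suffices to treat $a$.

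Write $r=2\epsilon$. Fix a compact set $K\subset U^{-2\epsilon}$ and levels $0<s<t<1$ with
$$\theta:=\exp\big(\tau_0+\tau_1+\Lambda(s)-\Lambda(t)\big)<1 .$$
Let $E$ and $F$ be the closures of $\{a\ge t\}$ and $\{b\le s\}$, and let
$$\Sigma=\{y\in E\cap K:\operatorname{dist}(y,F)\le r\}.$$
We will show that $\mathcal H^{d-1}(\Sigma)=0$. We may assume that $E$ and $F$ are nonempty. Condition (C1) gives
$$b\ge t\ \text{ on }\{\operatorname{dist}(\cdot,E)<r\},\qquad a\le s\ \text{ on }\{\operatorname{dist}(\cdot,F)<r\}.\tag{8}$$

*Step 1: the crossing mass is $o(\|h\|)$.* For compact $Q\subset U^{-2\epsilon}$, define
$$W_h(Q)=\{x\in D_0^h:\operatorname{dist}(x,E\cap Q)\le r+\|h\|\},\qquad M(Q)=\limsup_{h\to0}\frac{\mathbb P_0(W_h(Q))}{\|h\|}.$$
By (8), $W_h(Q)\subset T_{\|h\|}$. For small $h$, the set $W_h(Q)$ lies in a fixed compact subset of $U$, where $p_0$ is bounded. Part 1 of Lemma 13 therefore gives $M(Q)<\infty$.

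Suppose that the norm is strictly convex and that $Q^\rho\subset U^{-2\epsilon}$. Take the sets $T'_\delta$ from Lemma 13, with $R$ large enough that $W_h(Q)\subset\overline B_R(0)$ for small $h$. Put
$$G=W_h(Q)\setminus T'_{\|h\|},\qquad Y=\{y\in D_1^h:y+h\in Q^\rho\}.$$
If $x\in G$ is linked to $y$, then $y+h$ belongs to $E\cap\overline B_{r+\|h\|}(x)$. This set meets $Q$ and has diameter at most $\rho$, so $y\in Y$. If $y\in Y$ is linked to $x$, then $y+h\in E\cap Q^\rho$ lies within $r+\|h\|$ of $x$, so $x\in W_h(Q^\rho)$. Lemma 10 now gives
$$\mathbb P_0^h(G)\le e^{-\Lambda(t)}\mathbb P_1^h(Y),\qquad\mathbb P_1(Y)\le e^{\Lambda(s)}\mathbb P_0(W_h(Q^\rho)).$$
On each compact subset of $U$, a finite covering argument shows that $|\ell_i(\cdot+h)-\ell_i|\le\tau_i+o(1)$ a.e., uniformly as $h\to0$. Hence
$$\mathbb P_0(G)\le(\theta+o(1))\,\mathbb P_0(W_h(Q^\rho)).$$
The set $W_h(Q)\setminus G$ has mass $o(\|h\|)$, and therefore
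$$M(Q)\le\theta M(Q^\rho).\tag{9}$$
The factor $\theta$ does not depend on $\rho$. Choose $\rho_0$ with $K^{\rho_0}\subset U^{-2\epsilon}$ and apply (9) $n$ times with $\rho=\rho_0/n$. Then $M(K)\le\theta^nM(K^{\rho_0})$ for every $n$, so $M(K)=0$.

In the second case of the theorem, take $\rho=3r$. The diameter bound is then automatic for small $h$, so (9) holds with no exceptional set. Since $p_0$ is bounded, part 1 of Lemma 13 gives $M(K)\le\theta^nM(K^{3rn})\le C\theta^nn^d$. Again $M(K)=0$.

*Step 2: $\Sigma$ is null.* For small $\delta$, choose a maximal family $y_1,\dots,y_N\in\Sigma$ with mutual distances at least $2\delta$. Choose $x_k\in F$ with $\|x_k-y_k\|\le r$. The sets $B_\delta(y_k)\cap B_r(x_k)$ are disjoint, and each contains a ball of radius $\delta/2$. Their union $A$ thus satisfies $\mathbb P_1(A)\ge cN\delta^d$. By (8), $a\le s$ on $A$. Conditions (C2) and (C3) then give
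$$\mathbb P_1(A)\le e^{\Lambda(s)}\mathbb P_0(X),\qquad X=\{x:b(x)\le s,\ \operatorname{dist}(x,E\cap K)\le r+\delta\}.$$

Fix a finite $\frac14$-net $e_1,\dots,e_m$ of the unit sphere. Given $x\in X$, choose $y\in E\cap K$ with $r\le\|x-y\|\le r+\delta$, and then choose $e_j$ within $\frac14$ of $(y-x)/\|y-x\|$. We have
$$\|x+2\delta e_j-y\|\le\|x-y\|-2\delta+\delta/2<r.$$
By (8), $b(x+2\delta e_j)\ge t$. Consequently $X\subset\bigcup_jW_{2\delta e_j}(K)$, and Step 1 gives $\mathbb P_0(X)=o(\delta)$. It follows that $N\delta^{d-1}\to0$. The balls $B_{2\delta}(y_k)$ cover $\Sigma$, so $\mathcal H^{d-1}(\Sigma)=0$.

*Step 3: conclusion.* Suppose that (3) fails for $a$ at $y\in K$. Then there are rational $s,t$ with $\underline a(y)<s<t<\overline a(y)$ and $\theta<1$. Clearly $y\in E$. Every neighborhood of $y$ meets $\{a\le s\}$ in a set of positive $\mathbb P_1$-measure. By (C2) and (C3), that set contains a point within distance $r$ of $\{b\le s\}$. Hence $\operatorname{dist}(y,F)\le r$, so $y\in\Sigma$. A countable union over $s$, $t$ and a compact exhaustion of $U^{-2\epsilon}$ proves (3). ∎

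## 8. Conclusion

Under every attack norm, the adversarial posterior inherits global moduli of continuity from the data, and slow growth of the log-density gradients guarantees a continuous minimizer of the logistic risk. Local continuity of the data rules out surfaces of discontinuity in the worst-case predictions exactly when the norm is strictly convex.

Theorem 7 concerns the envelopes, which are the uniquely determined part of a minimizer, and it allows an $\mathcal H^{d-1}$-null exceptional set. For $d=1$ that set is empty, so by Lemma 12 positive continuous densities always admit a continuous posterior. We have not determined whether the same holds, without a growth condition, for strictly convex norms when $d\ge2$.

## Appendix A. Thin Shells: Proof of Lemma 13

The first part is a standard type of estimate for parallel sets; see Rataj and Winter (2010) for the Euclidean theory. We give a direct proof of both parts.

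Let $r_0=r/10$ for part 1 and $r_0=\min(r/10,\rho/4)$ for part 2. The ball $\overline B_R(0)$ is covered by $O((1+R)^d)$ balls $V=\overline B_{r_0}(x_0)$, so it suffices to work in one of them. Cover $\overline B_{2r}(x_0)$ by balls $\overline B_{r_0}(y_j)$, whose number depends only on $r/r_0$ and $d$. For each nonempty $E_j=E\cap\overline B_{r_0}(y_j)$ and each $\delta\ge0$, put
$$d_j=\operatorname{dist}(\cdot,E_j),\qquad T^j_\delta=\{x\in V:r\le d_j(x)\le r+\delta\}.$$
If $x\in T_\delta\cap V$ and $y\in E\cap\overline B_{r+\delta}(x)$, then $y$ lies in some $E_j$, and $x\in T_\delta^j$ for that $j$.

*Part 1.* Suppose that $T_\delta^i$ is nonempty. Then $L=\|x_0-y_i\|\ge r-2r_0\ge8r_0$. Put $e=(x_0-y_i)/L$. For $x\in V$ and $y\in E_i$, the convex function $n(\xi)=\|x+\xi e-y\|$ satisfies $n(0)-n(-L)\ge L-4r_0\ge L/2$. By convexity,
$$\begin{aligned}\|x+\xi e-y\|&\ge\|x-y\|+\xi/2&&(\xi\ge0),\\ \|x-\xi e-y\|&\le\|x-y\|-\xi/2&&(0\le\xi\le L).\end{aligned}\tag{10}$$
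In particular, $d_i(x+\xi e)\ge d_i(x)+\xi/2$ for $\xi\ge0$. Each line parallel to $e$ therefore meets $T_\delta^i$ within a segment of length $2\delta$. Fubini's theorem gives $|T_\delta^i|\le C\delta$, and summing over $i$ proves part 1.

*Part 2.* Let $T'_\delta$ be the union of the sets $T^i_\delta\cap T^j_\delta$ over pairs with $E_i\cap E_j=\emptyset$. Two intersecting pieces have a union of diameter at most $4r_0\le\rho$, so the diameter bound holds off $T'_\delta$.

Fix a disjoint pair, with $e$ and $L$ associated to $i$ as above. We claim that almost every line parallel to $e$ meets $T^i_\delta\cap T^j_\delta$ in at most one point once $\delta$ is small. The intersections have length at most $2\delta$, so dominated convergence then gives $|T^i_\delta\cap T^j_\delta|=o(\delta)$, as required.

Let $\Gamma=T_0^i\cap T_0^j$, and let $H$ be a linear hyperplane transverse to $e$. If $x$ and $x+w+\xi e$ lie in $\Gamma$, with $w\in H$ and $\xi\ge0$, then (10) gives $r\ge r+\xi/2-\|w\|$. Thus $\Gamma$ is the graph of a Lipschitz function over a compact set $\Gamma'\subset H$. For lines through $H\setminus\Gamma'$, the claim follows from compactness.

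Almost every point of $\Gamma'$ is a density point at which a fixed Lipschitz extension of this function is differentiable. Let $x\in\Gamma$ lie over such a point, and let $x+P$ be the tangent hyperplane. For each $p\in P$, the set $\Gamma$ contains points $x+\xi p+o(\xi)$ as $\xi\downarrow0$. When $d=1$, simply take $P=\{0\}$.

Choose $y\in E_i$ and $y'\in E_j$ at distance $r$ from $x$. If $\|x+p-y\|<r$ for some $p\in P$, convexity would give $\|x+\xi p-y\|\le r-c\xi$ for some $c>0$ and all $\xi\in[0,1]$. This contradicts $d_i=r$ on $\Gamma$. So $x+P$ supports $\overline B_r(y)$ at $x$, and by the same argument it supports $\overline B_r(y')$ at $x$.

A strictly convex ball touches the supporting hyperplanes parallel to $P$ at exactly two points, and these are antipodal. Hence $x-y'=\pm(x-y)$. Since $y\ne y'$, the sign is negative. By (10),
$$d_j(x+\xi e)\le\|x+\xi e-y'\|=\|x-\xi e-y\|<r\qquad(0<\xi\le L).$$
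On the line through $x$, (10) also shows that $T^i_\delta$ is contained in $x+[0,2\delta]e$. When $2\delta\le L$, this line therefore meets $T_\delta^i\cap T_\delta^j$ only at $x$. This proves the claim. ∎

## Appendix B. Two Gaussian Examples

Both examples have $d=1$.

**Equality in Theorem 3.** Let $p_0(x)=e^{-(x+m)^2/2}$ and $p_1(y)=e^{-(y-m)^2/2}$, with $m>\epsilon$. A certificate is given by the matching $y=x+2\epsilon$ and
$$\Lambda(a(y))=2(m-\epsilon)(y-\epsilon),\qquad\Lambda(b(x))=2(m-\epsilon)(x+\epsilon).$$
By (4), $f^*(z)=2(m-\epsilon)z$. Since $\omega(h)=2mh+2\epsilon|h|$, equality holds in (1) for all $h<0$.

**No differentiable minimizer.** Let $p_0(x)=e^{-x^2}$ and $p_1(y)=e^{-y^2/2}$. Put
$$u(z)=\ell_1(z+\epsilon)-\ell_0(z-\epsilon)=\tfrac12z^2-3\epsilon z+\tfrac12\epsilon^2 .$$
The function $e^{u(z)}\int_0^{z-\epsilon}p_0-\int_0^{z+\epsilon}p_1$ is negative at $z=\epsilon$ and tends to $+\infty$. For $z>\epsilon$, its derivative has the sign of $u'(z)=z-3\epsilon$. It therefore has a zero $z_0>3\epsilon$. Define
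$$\Lambda(a(y))=u(\max(|y|-\epsilon,z_0)),\qquad\Lambda(b(x))=u(\max(|x|+\epsilon,z_0)).$$
Condition (C1) holds because $u$ increases on $[z_0,\infty)$.

We construct the matching for $x\ge0$ and extend it by reflection. For $x>z_0-\epsilon$, take $T(x)=x+2\epsilon$. On $[0,z_0-\epsilon]$, let $T$ be the increasing map that carries $e^{u(z_0)}p_0$ to the restriction of $p_1$ to $[0,z_0+\epsilon]$. The masses agree by the choice of $z_0$, and $T(x)\ge x$ because $p_1/p_0$ increases on $[0,\infty)$.

The bound $T(x)\le x+2\epsilon$ is equivalent to
$$J(z):=\int_0^{z+\epsilon}p_1-e^{u(z_0)}\int_0^{z-\epsilon}p_0\ge0\qquad\text{on }[\epsilon,z_0].$$
We have $J(\epsilon)>0=J(z_0)$. The derivative $J'$ has the sign of $u-u(z_0)$, which changes at most once on $[\epsilon,z_0)$, from positive to negative. Hence $J\ge0$, and $T$ completes a certificate.

By (4), the unique minimizer of the adversarial logistic risk is $f^*(z)=u(\max(|z|,z_0))$. Since $u'(z_0)>0$, it is not differentiable at $\pm z_0$.

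## References

P. Awasthi, N. S. Frank, and M. Mohri. On the existence of the adversarial Bayes classifier. *NeurIPS*, 2021.

L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023. arXiv:2111.13613.

T. Caillet and F. Santambrogio. Fisher information and continuity estimates for nonlinear but 1-homogeneous diffusive PDEs (via the JKO scheme). arXiv:2407.03758, 2024.

V. Caselles, A. Chambolle, and M. Novaga. The discontinuity set of solutions of the TV denoising problem and some extensions. *Multiscale Modeling & Simulation*, 2007.

V. Caselles, A. Chambolle, and M. Novaga. Regularity for solutions of the total variation denoising problem. *Revista Matemática Iberoamericana*, 2011.

A. Chambolle and M. Łasica. Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900, 2023.

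N. S. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956, 2024.

N. S. Frank and J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. *Journal of Machine Learning Research*, 2024. arXiv:2206.09098.

C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

N. García Trillos and R. Murray. Adversarial classification: Necessary conditions and geometric flows. *Journal of Machine Learning Research*, 2022. arXiv:2011.10797.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1973.

M. Jacobs, I. Kim, and J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557, 2020.

M. Łasica, S. Moll, and P. B. Mucha. Total variation denoising in $l^1$ anisotropy. *SIAM Journal on Imaging Sciences*, 2017. arXiv:1611.03261.

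F. Léger and M. Sylvestre. A synthetic approach to comparison principles for variational problems, with applications to optimal transport. arXiv:2506.18884, 2025.

J. D. Li and M. Telgarsky. On achieving optimal adversarial test error. *ICLR*, 2023. arXiv:2306.07544.

R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, 1995.

G. Mercier. Continuity results for TV-minimizers. arXiv:1605.09655, 2016.

R. Morris, R. Murray, and K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

M. S. Pydi and V. Jog. The many faces of adversarial risk. *NeurIPS*, 2021. arXiv:2201.08956.

J. Rataj and S. Winter. On volume and surface area of parallel sets. *Indiana University Mathematics Journal*, 2010.
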